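# Compact History-Independent Concurrent Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of a *history-independent* dictionary reveals its current set of keys and nothing about how that set arose. Attiya, Bender, Farach-Colton, Oshman and Schiller built a lock-free history-independent hash table from LL/SC in which every cell stores two keys, or $2\lceil\log u\rceil+2$ bits for a universe of size $u$.

We reduce the cell width to $\lceil\log(u/m)\rceil+10$ bits, where $m$ is the number of cells. The table holds up to $m-1$ keys, counting those of pending updates, and exceeds the information-theoretic minimum by at most 11 bits per cell plus one cell. It is linearizable, lock-free, and in canonical form whenever no update is pending. Each process needs only one LL/SC link at a time. On batches that name $O(m)$ distinct keys and store at most $\alpha m$ distinct keys, for a constant $\alpha<1$, the expected amortized step complexity remains $O(c)$, where $c$ bounds the number of concurrent operations on one key.

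We also prove two lower bounds for sufficiently large universes. If each cell is determined by a constant number of stored keys and bounded metadata, then $\Omega(c)$ amortized steps are necessary, even at small constant load. If each cell is determined by one key and bounded metadata, then LL/SC cannot be replaced by compare-and-swap.

## 1 Introduction

A data structure is *history independent* if an observer of its memory learns only its logical state [15, 16]. For a dictionary, this means that neither deleted keys nor the order of insertions leave a trace. Sequential hash tables achieve this with one key per cell [8].

Concurrency makes the problem harder. Keys must move to keep the layout canonical, and a process may stall halfway through a move. Attiya, Bender, Farach-Colton, Oshman and Schiller [1] gave the first fully concurrent history-independent hash table. It is lock-free and *state-quiescent history independent* (SQHI): its memory is canonical whenever no insertion or deletion is pending. At loads bounded away from 1, it takes $O(c)$ expected amortized steps per operation, where $c$ bounds the concurrent operations on one key.

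Each cell of that table stores its own key, a *lookahead* copy of the next cell's key, and two bits. A process may hold three LL/SC links at once. Later work obtained one key per cell and one link, but gave up history independence [3].

**Our goal.** A set of about $m$ keys from a universe of size $u$ carries only $\log(u/m)+O(1)$ bits per key. Sequential tables reach this cell width by *quotienting*, which lets the position of a key encode part of the key [10]. We therefore ask:

> Can a lock-free SQHI hash table use cells of $\log(u/m)+O(1)$ bits and keep $O(c)$ amortized step complexity? And is the factor $c$ necessary?

**Our results.** The answer to the first question is yes.

**Theorem 1.** *Let $2\le m<u$. There is a hash table of $m$ LL/SC cells, each of $\lceil\log(u/m)\rceil+10$ bits, in which a process needs only one link at a time, with the following properties.*

*(a) For any number of processes, it is linearizable, lock-free and SQHI, provided that at most $m-1$ keys at a time are in the set or are being inserted or deleted.*

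*(b) Let $\alpha<1$ be a constant. Consider a batch of operations, chosen independently of the hash function, that names $O(m)$ distinct keys. Suppose that at most $\alpha m$ distinct keys are initially present or inserted, and that at most $c$ operations on any one key are pending at once. Then the expected amortized step complexity is $O(c)$, even if the scheduler knows the hash function.*

Storing an arbitrary set of $m-1$ keys takes at least $\log\binom{u}{m-1}\ge(m-1)\log(u/m)$ bits. Theorem 1 exceeds this by at most $11m+\log(u/m)$ bits. For $m\ge 2^{11}$ a cell is narrower than a single key. For $u=m\,\mathrm{polylog}(m)$ it has $O(\log\log m)$ bits, compared with $\Theta(\log m)$ in [1].

As in [1], the hash function is not counted in the space. When $u$ is a power of two, one described by $O(\log u)$ bits suffices.

Our hypotheses parallel those of [1]. The correctness proof there assumes that some cell is always empty. The running-time analysis there allows at most $\alpha m$ insertions, and counts only contending keys that belong to a run of the table.

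For the second question, we consider tables whose cells consist of keys, or functions of keys, together with metadata. This class contains our table and that of [1].

**Theorem 2 (informal).** *Suppose that each cell of a canonical representation is determined by $O(1)$ keys of the set and $k$ bits of metadata, and that $u$ is sufficiently large in terms of $m$, $c$ and $k$. Then, at any constant load, an obstruction-free SQHI dictionary needs $\Omega(c)$ expected amortized steps on some batch of the kind in Theorem 1(b). This holds with LL/SC and arbitrary read-modify-write primitives.*

The lower bound of [1] excludes wait-free lookups in tables that can become completely full. Theorem 2 is quantitative, and it applies even when most cells are unused. Its hard batch inserts and deletes the same keys repeatedly, so it does not address batches with fewer than $m$ insertions in total.

Finally, the links of LL/SC are essential for removing the lookahead.

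**Theorem 3 (informal).** *Suppose that each cell of a canonical representation is determined by one key of the set and $k$ bits of metadata, and that $u$ is sufficiently large in terms of $m$ and $k$. Then no obstruction-free SQHI dictionary that can hold two keys can be built from read-modify-write primitives alone.*

## 2 Preliminaries

**The asynchronous shared-memory model.** We use the model of [1]. Finitely many processes access cells $A[0],\dots,A[m-1]$, and a *step* is one primitive applied to one cell. Besides reads, we use three primitives.

- $\mathsf{LL}$ reads a cell and creates a *link* to it.
- $\mathsf{SC}$ stores a value, and returns true, exactly when the cell has not been written since the caller's last $\mathsf{LL}$ on it.
- $\mathsf{VL}$ performs the same test without storing.

In our algorithm, a *write* is a successful $\mathsf{SC}$. Every $\mathsf{SC}$ or $\mathsf{VL}$ refers to the cell of the caller's most recent $\mathsf{LL}$, which is the sense in which one link suffices. The lower bounds also allow *read-modify-write* primitives, such as compare-and-swap, whose response and effect depend only on their arguments and the cell's current value.

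A *dictionary* maintains a subset of $\mathcal U=\{0,\dots,u-1\}$. The *updates* $\mathsf{insert}(x)$ and $\mathsf{delete}(x)$ return true when they change the set, and $\mathsf{lookup}(x)$ reports membership.

An implementation is *linearizable* if every operation appears to take effect at one point between its invocation and its response. It is *lock-free* if infinitely many operations return in every infinite execution. It is *obstruction-free* if every operation returns when run alone for long enough.

**History independence.** All randomness is fixed at initialization. An implementation is SQHI [2] if, for each initialization, every set $q$ has a canonical representation $\mathsf{can}(q)$ that the memory equals whenever the set is $q$ and no update is pending. As in [1], the observer sees the contents of the cells, but not links or local variables.

**Hashing.** For a permutation $\pi$ of $\mathcal U$, let $R=\lceil u/m\rceil$, and define the *home* and *remainder* of a key by
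$$h(x)=\lfloor \pi(x)m/u\rfloor,\qquad r(x)=\pi(x)\bmod R .$$
The values of $\pi$ with a given home are at most $R$ consecutive integers, so $(h(x),r(x))$ determines $x$. A remainder takes $\lceil\log(u/m)\rceil$ bits.

Theorem 1(a) holds for every $\pi$. For part (b), we require that the images of any 21 distinct keys be within statistical distance $u^{-20}$ of their distribution under a uniformly random permutation. A uniform $\pi$ qualifies. For $u$ a power of two, Kaplan, Naor and Reingold [13] construct families that achieve distance $\delta$ on all $t$-tuples with descriptions of $O(t\log u+\log(1/\delta))$ bits, which is $O(\log u)$ here.

Cell indices and intervals are cyclic, and "right" is the direction of increasing index.

## 3 Overview of the Hash Table Construction

The canonical representation is a Robin Hood table [9] that stores remainders. Two bits per cell recover their homes, as in quotient filters [7, 17]. Three difficulties arise in making it lock-free.

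**Announcing an insertion that does not fit in a cell.** To finish a stalled insertion, a helper must know the key, but a cell has room only for a remainder. We therefore split an insertion in two. The inserter first requests an anonymous *placeholder* for its home. The request takes $O(1)$ bits in the home cell, and any process can carry it out. Then any inserter with that home can put its own remainder into the placeholder with one $\mathsf{SC}$.

**Moving keys without a lookahead.** Keys move only inside a *rebuild*. A rebuild locks the cells from a home to the next empty cell, and rearranges them using the empty cell as scratch space. As in [1, 4, 19], locks belong to the task, so any process can advance it. The writes of a rebuild come in a fixed order, and two adjacent cells reveal whose turn is next. This is why a helper needs only one link.

**Reading a consistent view.** A remainder can be interpreted only together with the cells to its left. A rebuild that rearranges these cells must lock the rest of their run. Hence a link on one cell protects all the cells needed to interpret it.

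### 3.1 Lists and Their Layout

Each home $i$ has a list $L_i$ of *entries*. An entry is a remainder, a placeholder, or a *tombstone*. The lists represent the set $\{x: r(x)\in L_{h(x)}\}$.

A list is *well formed* if its remainders are distinct, only its last entry can be a placeholder, and the remainders before its last entry are increasing. It is *clean* if it consists of increasing remainders only.

Suppose that the lists have fewer than $m$ entries in total. To lay them out, travel around the table with a queue. At cell $i$, append $L_i$ to the queue and move the first entry of the queue, if there is one, into the cell. The queue length $o_i$ on arrival at cell $i$ satisfies
$$o_{i+1}=\max\{0,\;o_i+|L_i|-1\}. \tag{1}$$
Since $\sum_i(|L_i|-1)<0$, unrolling (1) shows that it has the unique cyclic solution
$$o_i=\max_{t\ge0}\sum_{s=1}^{t}\bigl(|L_{i-s}|-1\bigr). \tag{2}$$
The list $L_i$ occupies $|L_i|$ consecutive cells starting at $i+o_i$. Cell $i$ is empty exactly when $o_i+|L_i|=0$.

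In the layout, the *payload* of a cell is its remainder, or 0 if it has none. Its *label* has three parts:

- its kind: empty, remainder, placeholder or tombstone;
- an *end bit*, set if its entry is the last of a list;
- a *home bit*, set in cell $i$ if $L_i$ is nonempty.

An empty cell has neither bit set, and a placeholder always has its end bit set. So there are 11 labels. Cutting a sequence of cells after every end bit divides it into *blocks*.

**Lemma 4.** *Let $e$ be the first empty cell at or after $h$, and call $[h,e]$ the window of $h$.*

*(a) If $t$ home bits are set in the window, then the last $t$ blocks of $[h,e-1]$ are the lists of these homes, in order. They are preceded by exactly $o_h$ cells.*

*(b) Replace $L_h$ by a list at most one entry longer, keeping the total length below $m$. Then $o_i$ can change only for $i\in(h,e]$. Every cell outside the window keeps its label, its payload and the home of its entry.*

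*Proof.* The queue has $o_h$ entries on arrival at $h$, is served in order, and is empty at $e$. This gives (a).

For (b), run (1) from the old value of $o_h$ with the new lists. By induction, $o_i+|L_i|$ grows by at most one for each $i\in[h,e]$. At $e$ it is therefore at most 1, so $o_{e+1}$ remains 0. Keeping the old values outside $(h,e]$ gives a cyclic solution, which is the only one. In both layouts, cells outside the window hold only entries whose homes are outside it. The lists and offsets of those homes are unchanged. ∎

**Life cycle of an operation.** The lists change in four ways.

- A *fill* replaces a placeholder by a remainder.
- An *erase* replaces a remainder by a tombstone.
- A *tidy* of $h$ replaces $L_h$ by its remainders in increasing order.
- A *grow* of $h$ does the same and then appends a placeholder.

Fills and erases are single writes. Tidies and grows are the two types of rebuild. An insertion fills a placeholder, starting a grow if there is none, and a deletion erases its key. An operation that has performed a fill, an erase or a grow tidies its home before it returns.

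### 3.2 Rebuilding a Window in Place

A memory cell stores a payload, a label, and a *phase* in $\{0,1,2,3\}$. It is *free* in phase 0 and *locked* otherwise. A locked cell also has one of three *roles*: head of a tidy, head of a grow, or body. In phases 2 and 3 it has a second label, its *plan*. Apart from the payload, a cell thus has
$$11+3\cdot 11+2\cdot3\cdot11^2=770\le 2^{10}$$
states, which gives the width in Theorem 1.

A rebuild of $h$ makes four sweeps, each of which writes every cell of the window once. Labels stay unchanged until the last sweep.

**Sweep 1 (rightward).** Lock $h$ as the head, in phase 1. Lock the following cells as bodies in phase 1, each when it is free, until a cell $e$ with the empty label has been locked. Possibly $e=h$. The write that locks $e$ is the *commit* of the rebuild.

By Lemma 4(a), the labels of $[h,e]$ and the head's role determine the cells of $L_h$ and all labels of the new layout. Let $s_1<\dots<s_p$ be the cells of the window that hold remainders in the old layout, and let $d_1<\dots<d_p$ be those in the new layout. Cells are ordered starting from $h$.

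**Sweep 2 (leftward).** Set each phase to 2, and store the new label as the plan. If $L_h$ has remainders $v_1,\dots,v_t$ with $t\ge1$, also sort them as follows. Put $z=v_t$ into the payload of $e$. Replace each $v_a$ by the median of $v_{a-1}$, $z$ and $v_a$, where in this formula $v_0$ is read as $-\infty$ and $v_t$ as $+\infty$.

**Sweep 3 (rightward).** Set each phase to 3. Each cell $d_a$ with $s_a>d_a$ copies the payload of $s_a$.

**Sweep 4 (leftward).** Make each cell free, with its plan as its label. Each cell $d_a$ with $s_a<d_a$ copies the payload of $s_a$. The other cells $d_a$ keep their payloads, and all remaining cells get payload 0.

A rebuild is *active* from its first write to its last. It *holds* the cells that it has locked and not yet freed.

**Lemma 5.** *If $L_h$ is well formed, sweep 4 gives each cell its label and payload in the new layout. Each write after the first can be computed from the cell being written and the cells currently held.*

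*Proof.* Since $v_1<\dots<v_{t-1}$, the $a$-th median is the $a$-th smallest remainder. When it is written, $z$ is available in $e$, and $v_{a-1}$ and $v_a$ have not been overwritten. So after sweep 2 it remains to move the payload of $s_a$ to $d_a$, for every $a$.

In sweeps 3 and 4, each source is used before the same sweep reaches it. Moreover, sweep 3 does not overwrite a source $s_a\le d_a$. If it did, then $s_a=d_{a'}<s_{a'}$ for some $a'$. This gives $a<a'$, and hence $d_a<d_{a'}=s_a$, a contradiction.

During sweeps 2 and 3, all old labels are available. When sweep 4 writes cell $j$, the rebuild holds $[h,j]$. The plans there show whether $j=d_a$, and for which $a$. The old labels there show whether $s_a<j$, and locate $s_a$ if so. ∎

Call cell $j$ *ready* if it meets the condition for its phase in the following table.

| Phase of $j$ | Condition | Next write |
|---|---|---|
| 0 | $j-1$ has phase 1 and a nonempty label | sweep 1 |
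| 1 | $j$ has the empty label, or $j+1$ is a body in phase 2 | sweep 2 |
| 2 | $j$ is a head, or $j-1$ has phase 3 | sweep 3 |
| 3 | $j$ has the empty label, or $j+1$ is free or a head | sweep 4 |

## 4 Code and Proof for the Compact Hash Table

Initially all cells are free and empty. The three operations share one routine. Fills and erases preserve the end and home bits, and starting a rebuild preserves the label and payload.

```
insert(x), delete(x), lookup(x):                      // h = h(x)
 1  dirty ← false
 2  loop
 3     (s, j) ← search(x)
 4     if s = retry: continue
 5     if this is a delete and s = found:
 6        if SC(A[j], tombstone): dirty ← result ← true; break
 7     else if this is an insert and s = slot:
 8        if SC(A[j], remainder r(x)): dirty ← result ← true; break
 9     else if this is an insert and s = absent:
10        if SC(A[h], head of a grow): dirty ← true
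11     else if VL(A[j]):
12        result ← (this is a lookup and s = found); break
13  if dirty:
14     loop
15        if LL(A[h]) is locked: help(h)
16        else if SC(A[h], head of a tidy): break
17     while A[h] is locked: help(h)
18  return result

search(x):                    // ends linked to the cell it reports
19  (s, j) ← probe(x, h)
20  if s = retry or j = h: return (s, j)
21  (s, j') ← probe(x, j)
22  if s ≠ retry and j' = j: return (s, j), else return retry

probe(x, j):                                     // B is a local array
23  B[j] ← LL(A[j]);  a ← j;  e ← j
24  if B[j] is locked: help(j); return retry
25  while (v ← A[a−1]) has a nonempty label:
26     if v is locked: help(a−1); return retry
27     a ← a−1;  B[a] ← v
28  if h is not in [a, j]: return retry
29  t ← number of home bits set in B[a..h]
30  while fewer than t end bits are set in B[a..e]:
31     if B[e] has the empty label: return retry
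32     e ← e+1;  B[e] ← A[e]
33     if B[e] is locked: help(e); return retry
34  X ← the t-th block of B[a..e] if B[h] has its home bit set, else ∅
35  if a cell i of X holds the remainder r(x): return (found, i)
36  if a cell i of X holds a placeholder: return (slot, i)
37  return (absent, h)

help(j):
38  while A[j] is a locked body: j ← j−1
39  loop
40     v ← LL(A[j])
41     if j is ready, judging by v and, if needed, a read of its neighbor:
42        compute the next write to j, attempt it with SC, and return
43     if v is free or has the empty label: return
44     j ← j+1
```

In line 42, a write of sweep 1 needs only $v$. For sweep 4, the helper reads leftward from $j$ up to the first cell that is not a locked body. For sweeps 2 and 3, it also reads rightward up to the first empty label. If the values read do not describe a rebuild at that stage, it returns without an $\mathsf{SC}$.

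Every walk along the table gives up after $m$ cells. In that case $\mathsf{probe}$ returns retry, and $\mathsf{help}$ simply returns.

For the proof, we attach *logical lists* to an execution. They start empty and change at fills, erases and commits. A commit applies its entire tidy or grow at once. From now on, "the set" and "the layout" refer to these lists.

A key is *live* if it is in the set, is the argument of a pending insertion, or was erased by a deletion that is still pending.

**Assumption 1.** *At every point, at most $m-1$ keys are live.*

**Invariant 1.**

*(a) Every write so far is one of the following:*

- *a fill by $\mathsf{insert}(x)$ of a free cell holding the placeholder of $L_{h(x)}$, while $x$ is not in the set;*
- *an erase by $\mathsf{delete}(x)$ of a free cell holding the entry $r(x)$ of $L_{h(x)}$;*
- *the start of a rebuild on a free cell, where $\mathsf{insert}(x)$ starts a grow only while $L_{h(x)}$ contains neither $r(x)$ nor a placeholder;*
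- *the next write of an active rebuild, as prescribed in Section 3.2.*

*(b) The lists are well formed and have fewer than $m$ entries in total.*

*(c) Every free cell, and every cell held by an uncommitted rebuild, has the label and payload given by the layout.*

### 4.1 Proving the Structure of Rebuilds and Searches

In this subsection, we assume that Invariant 1 has held so far. The cells held by a rebuild then form an interval that starts at its head, and these intervals are disjoint. During the four sweeps, the phases along the interval have the respective forms
$$1\cdots1,\qquad 1\cdots1\,2\cdots2,\qquad 3\cdots3\,2\cdots2,\qquad 3\cdots3.$$
A rebuild is *blocked* if it is in sweep 1 and its next cell is held by another rebuild. That cell must be the other rebuild's head.

**Lemma 6.** *A cell is ready exactly when it is the target of the next write of an active, unblocked rebuild. A successful $\mathsf{SC}$ in line 42 performs that write.*

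*Proof.* A body and its left neighbor always belong to the same rebuild. With the patterns above, this proves the first statement for phases 1 and 2.

Suppose that $j$ is free, and that $j-1$ has phase 1 and a nonempty label. The rebuild holding $j-1$ is in sweep 1, since in sweep 2 it would also hold $j$. Its next cell is therefore $j$. The converse is immediate.

Suppose that $j$ has phase 3. If its label is empty, sweep 3 is complete and $j$ is next. Otherwise, $j$ is next exactly when its rebuild has freed $j+1$. This holds exactly when $j+1$ is free or a head, because another rebuild can hold $j+1$ without $j$ only as its head.

Now suppose that the $\mathsf{SC}$ in line 42 succeeds. Then cell $j$ had the value $v$ when the neighbor was read, so it really was ready. From then until the $\mathsf{SC}$, the rebuild made no write, since its next write had to be to $j$. Its cells were therefore unchanged while the helper read them. By Lemma 5, the helper computed the prescribed value. ∎

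**Lemma 7.** *If memory cell $i$ has the empty label, then $o_{i+1}=0$, even if the cell is locked.*

*Proof.* For a free cell, this follows from Invariant 1(c) and (1). A locked cell with the empty label is the last cell of a committed rebuild. Just before that commit, $o_{i+1}=0$. By Lemma 4(b), this is changed neither by that commit nor by another commit made while $i$ is held. ∎

**Lemma 8.** *Suppose that $\mathsf{search}(x)$ returns $(s,j)$ with $s\ne$ retry, and that cell $j$ is not written between the search's last $\mathsf{LL}$ and a time $T$ after the search. Then at time $T$ cell $j$ is free, and:*

- *if $s=$ found, it holds the entry $r(x)$ of $L_{h(x)}$;*
- *if $s=$ slot, it holds the placeholder of $L_{h(x)}$, and $x$ is not in the set;*
- *if $s=$ absent, then $j=h(x)$, and $L_{h(x)}$ contains neither $r(x)$ nor a placeholder.*

*Proof.* Write $h=h(x)$ and consider the last probe, which is linked to $j$. It read $j,j-1,\dots,a$ in that order. All these cells were free, and all except possibly $j$ were nonempty.

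We claim that for each $i\in[a,j]$, no rebuild whose window contains $i$ commits between the read of $i$ and $T$. Otherwise, take the earliest such commit. Cells $i,\dots,j-1$ have already been read, and no commit has affected them since, so they are still nonempty in the layout. The window ends at an empty cell, and therefore contains $j$. But a committing rebuild locks its whole window, whereas $j$ stays free. This proves the claim.

Let $T'$ be the time at which the probe read the empty label of $a-1$. By Lemma 7, $o_a=0$ at $T'$. Since $a,\dots,j-1$ are nonempty, the lists $L_a,\dots,L_j$ then occupy consecutive cells starting at $a$. By the claim and Lemma 4(b), their lengths and offsets stay fixed throughout $[T',T]$.

Cells to the right of $j$ were read during $[T',T]$, and were free. Cells in $[a,j]$ were read earlier, but by the claim and Lemma 4(b), no later commit changed their contents or the homes of their entries. Fills and erases preserve the end and home bits. Hence $X$ consists exactly of the cells of $L_h$, and each entry read in $X$ can have changed by time $T$ only through fills and erases.

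The entry in $j$ has not changed at all, which settles the case found. In the other two cases, the probe read no $r(x)$ in $X$. It also read no placeholder in $X$, except the one in $j$ when $s=$ slot, because a placeholder ends its block. So no fill can have added $r(x)$, and no placeholder can have appeared. ∎

### 4.2 Proving Invariant 1

A rebuild frees its head last. Lines 13–17 therefore give the following property.

> (∗) After an operation performs a fill or an erase, or after its grow commits, a tidy of the same home commits before the operation returns. Every rebuild that an operation starts ends before the operation returns.

**Lemma 9.** *As long as Invariant 1(a) holds, $|L_h|$ is at most the number of live keys with home $h$.*

*Proof.* The length of $L_h$ is initially zero, and it changes only when a rebuild of $h$ commits. At the latest such commit, let $Y$ be the keys of the set with home $h$. If the rebuild is a grow started by $\mathsf{insert}(x)$, add $x$ to $Y$.

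In that case, $x$ is not in the set. Indeed, when the grow started, $L_h$ had neither $r(x)$ nor a placeholder. The grow has held $h$ ever since, so no other rebuild of $h$, and hence no fill of $L_h$, has occurred.

Thus $|L_h|=|Y|$. By (∗), any operation that erases a key of $Y$ stays pending until the next commit for $h$, and so does the insertion that started the grow. All keys of $Y$ are therefore still live. ∎

**Lemma 10.** *Under Assumption 1, Invariant 1 always holds.*

*Proof.* We use induction on writes. Part (a) follows from Lemma 8 for lines 6, 8 and 10, from line 15 for line 16, and from Lemma 6 for line 42.

Each of the four list changes preserves well-formedness. Lemma 9 and Assumption 1 then give (b).

For (c), a fill or erase changes the same single cell in the memory and in the layout. Locking preserves the label and payload. So when a rebuild of $h$ commits, its cells are exactly the window of $h$. By Lemma 4(b), the layout changes only there.

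From that commit until a cell is freed, the cell's contents in the layout stay fixed. This is because fills and erases affect only free cells, and other commits affect only their own windows. By Lemma 5, the cell has these contents when it is freed. ∎

### 4.3 Linearizability

**Lemma 11.** *The table is linearizable.*

*Proof.* Linearize each operation at its successful $\mathsf{SC}$ in line 6 or 8, or at its successful $\mathsf{VL}$ in line 11. Commits do not change the set. By Invariant 1(a), a fill adds the caller's key, which was absent, and an erase removes the caller's key, which was present. By Lemma 8, the status $s$ is correct at a successful $\mathsf{VL}$, so line 12 gives the right response. ∎

### 4.4 History Independence

**Lemma 12.** *The table is SQHI.*

*Proof.* Suppose that no update is pending. Only updates start rebuilds, so by (∗) every cell is free. Also by (∗), the last change to each list, if any, was a tidy. Every list is therefore clean, and so is determined by the set and $\pi$. By Invariant 1(c), the same is true of the memory. ∎

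### 4.5 Lock-Freedom

A *round* is one iteration of the loop in line 2, 14 or 17. The final test in line 17 also counts as a round. Every round takes $O(m)$ steps.

**Lemma 13.** *A round during which no process writes is the last round of its loop. Hence each operation has at most three such rounds.*

*Proof.* We first show that such a round does not call $\mathsf{help}$. That procedure is called on a locked cell, and line 38 finds the head of its rebuild. If the rebuild is unblocked, the rightward walk reaches a ready cell, by Lemma 6. If it is blocked, the walk continues to the head of the next rebuild. Blocked rebuilds hold only cells that are nonempty in the layout, so they cannot cover the table. The walk therefore reaches a ready cell and writes it, a contradiction.

This settles the loop in line 17. It also settles the loop in line 14, where the $\mathsf{SC}$ would succeed.

In the loop in line 2, the leftward walk of a probe finds an empty label, because the layout has an empty cell. As in the proof of Lemma 8, the relevant lists occupy consecutive cells from $a$, so line 31 does not return. Line 28 does not return either: either $j=h$, or the first probe found $j$ in $L_h$ and saw that all of $[h,j]$ is free and nonempty. If there are two probes, they agree. An $\mathsf{SC}$ would now succeed, so the operation performs a $\mathsf{VL}$, which succeeds and ends the loop. ∎

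**Lemma 14.** *Starting from a configuration with no pending operation, $n_h$ updates on keys with home $h$ perform at most $n_h$ fills and erases, and start at most $4n_h$ rebuilds.*

*Proof.* Each update performs at most one fill or erase, and starts at most one tidy. A grow leaves a placeholder, and the next grow starts only when there is none. So a fill or a tidy separates any two grows of $h$. For $n_h\ge1$, there are at most $1+2n_h\le 3n_h$ grows. ∎

**Lemma 15.** *The table is lock-free.*

*Proof.* If only finitely many operations return, then only finitely many are invoked. A rebuild makes at most $4m$ writes, so Lemma 14 bounds the total number of writes. By Lemma 13, every operation then has finitely many rounds, and the execution is finite. ∎

This proves Theorem 1(a).

### 4.6 Amortized Step Complexity

Fix a batch of $n$ operations, of which $n'$ are updates, starting from a configuration with no pending operation. Let $K$ be the set of keys that are initially present or inserted, so $|K|\le\alpha m$. As in [1], we charge wasted work to the writes that cause it.

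Lay out all of $K$, and cut the table after every empty cell. Call the resulting intervals *regions*. They depend on $K$ and $\pi$, but not on the schedule. A region of $N$ cells contains the homes of exactly $N-1$ keys of $K$.

For a key $x$ named in the batch, let $N_x$ be the size of the region containing $h(x)$. Let $M_x\ge1$ be the number of named keys whose homes lie in that region.

**Lemma 16.** *In every schedule with at most $c$ pending operations per key, the total number of steps is*
$$O\Bigl(\sum_{\text{operations}}N_x\;+\;c\sum_{\text{updates}}M_xN_x^2\Bigr),$$
*where $x$ denotes the key of the operation.*

*Proof.* All live keys belong to $K$. By Lemma 9 and the monotonicity of (2), the last cell of each region is always empty in the layout. It therefore always has the empty label in memory. Consequently, no window crosses a region boundary, and the first cell of a region is never a locked body.

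Consider an operation whose home lies in a region $Q$ of size $N$. Its rightward walks stop at the last cell of $Q$ at the latest. Its leftward walks stop at the first cell of $Q$ or at the cell just before it. From the latter cell it uses only the fact that the label is empty.

So each round takes $O(N)$ steps. Moreover, a round during which $Q$ is not written behaves exactly as if it ran alone. By Lemma 13, an operation has at most three such rounds.

Suppose that $Q$ contains the homes of $M$ named keys and of $n_Q$ updates. By Lemma 14, it receives $O(Nn_Q)$ writes. Each write overlaps at most $cM$ rounds of operations in $Q$. These rounds cost $O(cMN^2n_Q)$ steps in total. Summing over the regions gives the bound. ∎

**Lemma 17.** *For every named key $x$, we have $\mathbb E[M_xN_x^2]=O(1)$.*

*Proof.* Let $Y\subseteq\mathcal U\setminus\{x\}$ have size $O(m)$. Take an interval of $\ell\le m$ cells at a fixed offset from $h(x)$. Let $Z$ count the keys of $Y$ with homes in it, and put $\mu=|Y|\ell/m$. We first show that
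$$\mathbb E\bigl[(Z-\mu)^{20}\bigr]=O(\ell^{10}). \tag{3}$$

Let $\pi$ be uniform, and condition on $\pi(x)$. The number of remaining values whose homes lie in the interval is within 2 of $\ell u/m$. So $Z$ is hypergeometric, with mean within 3 of $\mu$. By Hoeffding [12, Theorem 4], a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. The 20th central moment of a binomial with mean $O(\ell)$ is $O(\ell^{10})$, which gives (3).

For the other distributions allowed in Section 2, write $Z-\mu$ as a sum of $|Y|$ terms, each an indicator minus $\ell/m$. Its 20th power expands into at most $u^{20}$ products. Each product lies in $[-1,1]$ and depends on the images of at most 21 keys. The expectation therefore changes by at most 2, and (3) still holds.

If $N_x=\ell$, then one of the $\ell$ intervals of length $\ell$ around $h(x)$ contains the homes of at least $\ell-2$ keys of $K\setminus\{x\}$. Here $\mu\le\alpha\ell$. Markov's inequality, (3) and a union bound give $\Pr[N_x=\ell]=O(\ell^{-9})$.

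On this event, $M_x\le1+Z_\ell$, where $Z_\ell$ counts the other named keys with homes within distance $\ell$ of $h(x)$. By (3), $\mathbb E[(1+Z_\ell)^2]=O(\ell^2)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E[M_xN_x^2]\le\sum_{\ell\ge1}\ell^2\cdot O(\ell)\cdot O(\ell^{-9/2})=O(1).\qquad∎$$

The bound in Lemma 16 does not depend on the schedule, and $N_x\le M_xN_x^2$. So the expected cost of the worst schedule is $O(n+cn')=O(cn)$. This proves Theorem 1(b).

## 5 Lower Bounds for History-Independent Dictionaries

The next definition generalizes the natural assignments of [1].

**Definition 1.** *A canonical representation is a $b$-key assignment with $k$ bits of metadata if every cell $\ell$ has a function $F_\ell$ such that, for every state $q$,*
$$\mathsf{can}(q)[\ell]=F_\ell(\bar y,\sigma)$$
*for some sequence $\bar y$ of at most $b$ keys of $q$ and some $\sigma\in\{0,1\}^k$.*

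We fix such a pair $(\bar y,\sigma)$ for every $q$ and $\ell$, and say that $\ell$ *stores* the keys of $\bar y$ in $q$. All of this may depend on the initialization. Our table has $b=1$, and that of [1] has $b=2$, both with constant $k$. Nothing is assumed about the memory while an update is pending.

**Theorem 18 (Theorem 2, stated formally).** *For every $b\ge1$ and $\alpha\in(0,1)$, there are $\gamma>0$ and $m_0$ with the following property. Let $m\ge m_0$, $c\ge1$ and $k\ge0$, and let $u$ be sufficiently large in terms of these parameters.*

*Consider a linearizable, obstruction-free SQHI dictionary for sets of up to $\alpha m$ keys, built from $m$ cells with LL/VL/SC and read-modify-write primitives. Suppose that every initialization induces a $b$-key assignment with $k$ bits of metadata.*

*Then there is a batch of $n$ operations by distinct processes, on at most $\alpha m$ keys, whose worst schedule with at most $c$ pending operations per key takes at least $\gamma cn$ steps in expectation over the initialization.*

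We find $\Omega(m)$ disjoint groups of keys, each of constant size. In each group, one key can be kept out of any chosen cell by updating the others. The scheduler then hides this key from $c$ concurrent lookups for $c$ steps each.

Fix an initialization. Let $t=\lfloor\alpha m/2\rfloor$ and $d=\lceil8b/\alpha\rceil$. Draw keys $y_1,\dots,y_{2t}$ independently and uniformly, and let $q_0=\{y_1,\dots,y_t\}$. The keys are distinct except with probability at most $m^2/u$.

### 5.1 Keys That No Cell Stores Permanently

A *gadget* consists of a *center* $x$ and disjoint sets $Y_1,\dots,Y_d$ of $b$ other keys each, all taken from $y_{t+1},\dots,y_{2t}$. We require that every cell fail to store $x$ in at least one of the states
$$q_0\cup\{x\},\quad q_0\cup\{x\}\cup Y_1,\quad\dots,\quad q_0\cup\{x\}\cup Y_d. \tag{4}$$

**Lemma 19.** *There is $\rho=\rho(b,\alpha)>0$ such that, for large enough $m$ and then $u$, one can select disjoint gadgets whose expected number is at least $\rho m$. None are selected if the sampled keys are not distinct.*

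*Proof.* Let $H(x)$ be the set of cells that store $x$ in $q_0\cup\{x\}$. Fix $i>t$, and condition on $y_1,\dots,y_t,y_i$ being distinct. By symmetry, the mean of $|H(y_i)|$ is at most $bm/(t+1)\le2b/\alpha$. So for large $u$, the unconditional probability that $|H(y_i)|\le d$ is at least $1/2$.

It follows that, with probability at least $1/3$ over $q_0$, at least a quarter of all keys $x$ have $|H(x)|\le d$. Fix such a $q_0$. For each of these keys, list $H(x)$ in order and pad the list to length $d$ with copies of cell 0.

A *level-$s$ group* is a set of $(b+1)^s$ samples with a center $x$, where $|H(x)|\le d$. It contains disjoint sets $Y_1,\dots,Y_s$ of $b$ other samples each, such that the $a$-th cell in the list of $x$ does not store $x$ in $q_0\cup\{x\}\cup Y_a$. A level-$d$ group contains a gadget.

Let $w=\lfloor t/(b+1)^d\rfloor$. We show by induction on $s$ that $(b+1)^sw$ samples yield at least $\rho_sm$ disjoint level-$s$ groups in expectation, for some $\rho_s=\rho_s(b,\alpha)>0$. For $s=0$, the expectation is at least $w/4=\Omega(m)$.

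For the inductive step, split the samples into $b+1$ equal parts and apply the level-$s$ construction to each. For every cell $\ell$, collect the groups whose centers have $\ell$ as their $(s+1)$-st cell. Merge these groups $b+1$ at a time.

In the state consisting of $q_0$ and the $b+1$ centers, cell $\ell$ fails to store at least one center. Make it the new center, and let $Y_{s+1}$ be the other $b$ centers. If samples coincide, choose arbitrarily; we discard these outcomes at the end.

Let $X_\ell$ be the number of groups collected for $\ell$ from the first part, and let $p_\ell=\Pr[X_\ell\ge1]$. Let $G_\ell$ be the number of merged groups for $\ell$. The parts are independent and identically distributed, so
$$\mathbb E[G_\ell]\ge p_\ell^{\,b+1},\qquad \mathbb E[G_\ell]\ge\mathbb E\Bigl\lfloor\frac{X_\ell}{b+1}\Bigr\rfloor\ge\frac{\mathbb E[X_\ell]-bp_\ell}{b+1}.$$
If $\sum_\ell p_\ell\ge\rho_sm/(2b)$, the first bound and convexity give at least $(\rho_s/(2b))^{b+1}m$ groups in expectation. Otherwise, the second bound gives at least $\rho_sm/(2b+2)$. This completes the induction.

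Discarding outcomes with repeated keys loses at most $m^3/u$ gadgets in expectation. So $\rho=\rho_d/4$ works for large $u$. ∎

### 5.2 Proof of Theorem 18

The batch has $c$ insertions, $c$ deletions and $c$ lookups of each $y_i$, so $n=6ct\le3cm$. The process that runs an operation is determined by the index $i$, the type of the operation and its serial number.

**The schedule.** First insert $q_0$. Then run the following *stage* for each gadget in turn.

1. Insert the center $x$, and invoke its $c$ lookups.
2. Make $c$ passes through the states (4). A pass inserts and then deletes each $Y_a$, in the order of the indices, running every update alone to completion. In each pass, every lookup that has not returned takes exactly one step. It does so in a state in which the cell it is about to access does not store $x$.
3. Complete the lookups one at a time, and delete $x$.

Finally, run all unused operations sequentially. The gadgets are disjoint, so the batch has enough updates. At most $c$ operations on any key overlap.

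Lookups take steps only when no update is pending, so by SQHI they never change the value of a cell. Each update is run by a fresh process from a canonical memory state. Its steps therefore do not depend on the lookups or on earlier stages.

**Twins.** The *record* of a stage consists of:

- the indices of the keys in $Y_1,\dots,Y_d$;
- for every state in (4) and every cell, the sequence of indices of the stored keys, and the metadata;
- for every update in item 2, the set of cells that it writes.

The number $\Lambda$ of possible records is bounded independently of $u$.

Call $x'\ne x$ a *twin* of the center $x=y_i$ if replacing $y_i$ by $x'$ gives a tuple of distinct keys in which index $i$ is again a selected center, with the same record. Once all other coordinates are fixed, each record accounts for at most one value of $y_i$ that is a center without a twin. So the expected number of centers without twins is at most $t\Lambda/u$. For large $u$, at least $\rho m/2$ centers have twins in expectation.

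**A center with a twin delays all its lookups.** We adapt the two-execution argument of [1]. Build a second execution that inserts $q_0$, inserts $x'$ in place of $x$, and then follows the same schedule for item 2. Its lookups still ask for $x$.

By induction, every lookup step has the same response in both executions. The accessed cell does not store $x$ in the first execution. Since the records agree, it stores the same keys and metadata in the second, and so has the same value. The updates write the same cells in both executions, as do the earlier lookup steps. Hence the same links are intact.

In the first execution, $x$ is present throughout the lookups. In the second, it is never present. By linearizability, no lookup returns during item 2, and the stage takes at least $c^2$ steps.

For every initialization, these stages cost at least $c^2\rho m/2\ge(\rho/6)cn$ steps in expectation over the keys. Averaging over initializations gives a fixed tuple of distinct keys with at least this expected cost. ∎

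### 5.3 One Key per Cell Requires Links

**Theorem 20 (Theorem 3, stated formally).** *For all $m$ and $k$, and all sufficiently large $u$, there is no linearizable, obstruction-free SQHI dictionary of capacity at least two, for two processes, that uses $m$ read-modify-write cells and induces a 1-key assignment with $k$ bits of metadata.*

*Proof.* For a cell $\ell$ and a value $v$, let $P_\ell(v)$ be the union of all states $q$ with $\mathsf{can}(q)[\ell]=v$. Color each pair of keys $x<z$ by recording, for every $\ell$ and $\sigma$, which of the following statements hold:
$$z\in P_\ell(F_\ell(x,\sigma)),\qquad x\in P_\ell(F_\ell(z,\sigma)),\qquad x\in P_\ell(F_\ell(\varnothing,\sigma)).$$
The number of colors is independent of $u$. By Ramsey's theorem, for large $u$ there are keys $x<y<z$ whose three pairs have the same color.

Let $v_\ell=\mathsf{can}(\{x,z\})[\ell]$, so that $x,z\in P_\ell(v_\ell)$. If $\ell$ stores $x$ in this state, compare the pairs $(x,z)$ and $(x,y)$. If it stores $z$ or nothing, compare $(x,z)$ and $(y,z)$. In each case, $y\in P_\ell(v_\ell)$. Thus every cell $\ell$ has the value $v_\ell$ in some state that contains $y$.

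A $\mathsf{lookup}(y)$ running alone in state $\{x,z\}$ changes no value, and returns false after finitely many steps. Now run it while a second process keeps $y$ in the set. Before each access to a cell $\ell$, the second process completes updates of other keys that lead to a state in which $\ell$ has the value $v_\ell$. The lookup receives the same responses and returns false, contradicting linearizability. ∎

## 6 Related Work

**History-independent data structures.** The subject begins with Micciancio [15] and Naor and Teague [16]. Blelloch and Golovin [8] gave canonical linear-probing tables that support deletions. Shun and Blelloch [18] allow operations on such tables to overlap when they are of the same type.

**History independence for concurrent data structures.** SQHI was defined in [2], and [1] is the closest predecessor of this paper. From [1] we take the problem, the use of Robin Hood order with helping, the charging of retries to writes, and the indistinguishability method for lower bounds.

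Bencivenga, Habashi and Woelfel [5] give a randomized implementation of LL/SC from compare-and-swap and fetch-and-add, which Bencivenga and Woelfel [6] extend with a swap operation. Applied to [1] with $p$ processes, it gives cells of $2\log u+\log p+O(1)$ bits. History independence then holds when no operation at all is pending. This is weaker than SQHI, so Theorem 3 does not restrict such simulations.

**Compact hash tables.** Quotienting with linear probing was developed by Cleary [10], and it underlies the quotient filter [7]. Our home and end bits are the "occupied" and "runend" bits of Pandey et al. [17]. Van der Vegt and Laarman [20], and Maier, Sanders and Williger [14], make such structures concurrent by locking local regions through bits in the table. A stalled lock holder can delay other processes in those locking schemes, whereas any process can finish one of our rebuilds.

**Concurrent hash tables.** Attiya, Oshman and Schiller [3] give a lock-free linear-probing table with $\lceil\log(u+1)\rceil+2$ bits per cell and one link per process. Its lookups are wait-free, which ours are not. It leaves tombstones in place and is not history independent. Helping a lock holder goes back to Turek, Shasha and Prakash [19] and Barnes [4]. Marking an element before physically removing it is familiar from Harris's linked list [11].

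## References

1. H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, N. Schiller. History-independent concurrent hash tables. arXiv:2503.21016, 2025.
2. H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, N. Schiller. History-independent concurrent objects. PODC, 2024.
3. H. Attiya, R. Oshman, N. Schiller. Space-efficient lock-free linear-probing hash table. arXiv:2606.17315, 2026.
4. G. Barnes. A method for implementing lock-free shared-data structures. SPAA, 1993.
5. D. Bencivenga, H. Habashi, P. Woelfel. Efficient randomized LL/SC that preserves history independence. arXiv:2608.12946, 2026.
6. D. Bencivenga, P. Woelfel. Making history-independence-preserving LL/SC swappable. arXiv:2611.33067, 2026.
7. M. A. Bender et al. Don't thrash: how to cache your hash on flash. PVLDB 5(11), 2012.
8. G. E. Blelloch, D. Golovin. Strongly history-independent hashing with applications. FOCS, 2007.
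9. P. Celis, P.-Å. Larson, J. I. Munro. Robin Hood hashing. FOCS, 1985.
10. J. G. Cleary. Compact hash tables using bidirectional linear probing. IEEE Transactions on Computers C-33(9), 1984.
11. T. L. Harris. A pragmatic implementation of non-blocking linked-lists. DISC, 2001.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 1963.
13. E. Kaplan, M. Naor, O. Reingold. Derandomized constructions of k-wise (almost) independent permutations. Algorithmica 55, 2009.
14. T. Maier, P. Sanders, R. Williger. Concurrent expandable AMQs on the basis of quotient filters. arXiv:1911.08374, 2019.
15. D. Micciancio. Oblivious data structures: applications to cryptography. STOC, 1997.
16. M. Naor, V. Teague. Anti-persistence: history independent data structures. STOC, 2001.
17. P. Pandey, M. A. Bender, R. Johnson, R. Patro. A general-purpose counting filter: making every bit count. SIGMOD, 2017.
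18. J. Shun, G. E. Blelloch. Phase-concurrent hash tables for determinism. SPAA, 2014.
19. J. Turek, D. Shasha, S. Prakash. Locking without blocking: making lock based concurrent data structure algorithms nonblocking. PODS, 1992.
20. S. van der Vegt, A. Laarman. A parallel compact hash table. MEMICS, 2011.
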